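\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
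\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\pa}{\mathbf{pa}}

\title{From Exact to Approximate:\\ A Sharp Stability Theorem for Causal Interpretability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive model is causally interpretable when observational data determine what it would have predicted had some concepts been different. Hwang, Pan and Bareinboim showed that a concept-based architecture has this property exactly when it reads only the intervened concepts and their non-descendants. Their criterion does not say how uncertain the counterfactuals of a given classifier are on a given distribution. We prove a quantitative criterion that does, for every causal graph and in the presence of hidden confounders. Provided that the concepts and the image carry some noise, the counterfactual ambiguity of a classifier is bounded above and below in terms of its distance from the classifiers that obey the criterion. The constant depends on the noise level $\eta$, the depth $d$ of the graph and the number $k$ of descendants confounded together. It does not depend on the number of concepts or labels. We determine its optimal order: $(2\eta)^{-d}\sqrt{k+1}\,(4\eta(1-\eta))^{-k/2}$ for fixed $\eta<1/2$ and $d\ge2$, and $d$ for $\eta=1/2$. As a consequence, we bound the accuracy that can be gained by tolerating a given amount of ambiguity.
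\end{abstract}

\section{Introduction}\label{sec:intro}

Concept-based models \cite{koh} predict a label from features that a person can name. Much of their appeal lies in the questions they invite, such as whether a face would have received another score had it been smiling. These questions are counterfactual \cite{pearl}. A smile changes other features of the face, and two generative processes that produce the same data may disagree about how it does so for a particular person.

Hwang, Pan and Bareinboim \cite{hpb} call a model class \emph{causally interpretable} if no such disagreement can occur. Their main theorem concerns the class of all classifiers that read a set $\bT$ of concepts. It states that this class is causally interpretable for interventions on $\bW$ if and only if $\bT\subseteq\bW\cup ND(\bW)$, where $ND(\bW)$ is the set of non-descendants. The proof of necessity rests on counterfactual identification theory \cite{correa}. It yields some distribution and some classifier for which two models disagree by some positive amount.

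A practitioner has one distribution and one classifier, and can usually accept a small disagreement. Suppose that a smile affects a thousand features, and that a classifier reading all of them is much more accurate than any classifier that avoids them. The criterion rejects this architecture. It leaves open whether the data nevertheless determine the counterfactual predictions up to an error of $10^{-6}$. If that could happen easily, the trade-off between interpretability and accuracy described in \cite{hpb} would disappear under the slightest tolerance.

Work on partial identification addresses the size of the disagreement one instance at a time. Sharp bounds on a counterfactual are the optima of linear or polynomial programs \cite{balke,zhang}, and their exact computation is hard in general \cite{zaffalon}. Dawid, Humphreys and Musio \cite{dawid} give explicit bounds for chains of binary mediators. Zhou and Sun \cite{zhou} treat every graph without hidden confounders: given a complete factual record, they express the sharp bounds as the optima of a multilinear function over a product of polytopes. Nasr-Esfahany and K{\i}c{\i}man \cite{nasr} estimate the worst disagreement numerically, by training a second model. These results evaluate a given query, but they do not describe the classifiers for which the disagreement is small. Fawkes and Evans \cite{fawkes} obtain a structural description for the related property of exact counterfactual invariance, valid for almost all discrete models.

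In this paper we show that the graphical criterion is stable, and we find out how stable. Under a noise condition, a classifier whose counterfactuals are determined up to an error $\Delta$ agrees with a function of $\bW\cup ND(\bW)$, under the intervention, outside an event of probability $K\Delta$. The constant $K$ is the same for a thousand affected features as for one. It grows only with their distance from $\bW$ and with the confounding among them. Our contributions are the following.
\begin{itemize}
\item (Section~\ref{sec:found}) We define the ambiguity of a classifier and its distance from the criterion. We state two noise conditions and show by example that neither can be dropped.
\item (Section~\ref{sec:main}) We prove the quantitative criterion (Theorem~\ref{thm:main}), which contains the criterion of \cite{hpb}. We show that its constant has the optimal order (Theorem~\ref{thm:sharp}) and give a version adapted to the individual graph (Theorem~\ref{thm:perc}). We then derive a numerical trade-off between ambiguity and accuracy (Theorem~\ref{thm:trade}).
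\end{itemize}

\paragraph{Preliminary.}
Bold letters denote sets of variables. The concepts $\bV$ have finite domains, each with at least two values. The latent causal graph $\cG$ on $\bV$ is acyclic and may have bidirected edges. Its \emph{c-components} are the connected components of the bidirected part. A set is \emph{ancestral} if it contains the parents of its members.

A structural causal model (SCM) \emph{compatible with} $\cG$ has mutually independent exogenous variables $\bU_0$ and mechanisms $V_i\leftarrow f_i(\mathbf{Pa}_i,\bU_i)$ with $\bU_i\subseteq\bU_0$. Two concepts may read the same exogenous variable only if a bidirected edge joins them. We write $\bC$ for the \emph{confounders}, that is, the exogenous variables read by at least two concepts. The other exogenous variables are \emph{private}. Averaging $f_i$ over its private variables gives its \emph{kernel} $P_i(v_i\mid\pa_i,\bc)$. The kernels and the law of $\bC$ determine the joint law of $\bC$ and the concepts under any one intervention.

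An augmented SCM (ASCM) \cite{pan,hpb} adds an image $\bX\leftarrow f_{\bX}(\bV,\bU_{\bX})$ and a prediction $\hY\leftarrow f(\bT)$, where $\bT\subseteq\bV$ and the label set is finite. As in \cite{hpb}, the image may be confounded with every concept, so $\bU_{\bX}$ may include $\bU_0$. All spaces are standard Borel. We fix an intervention $\bW=\bw'$ and let $\bN=ND(\bW)$ be the set of concepts that are neither in $\bW$ nor descendants of $\bW$. Proofs are in Appendix~\ref{app:proofs}.

\section{Approximate Causal Interpretability -- Foundations}\label{sec:found}

Fix a true ASCM $\cM^*$ with classifier $f$. Probabilities refer to $\cM^*$ unless another model is indicated. Let $\Omega^*$ be the set of ASCMs compatible with $\cG$ that have the same classifier and the same distribution $P(\bV,\bX)$.

\begin{definition}[Ambiguity]
The \emph{ambiguity} of $f$ is
\[
\Delta(f)=\sup_{\cM_1,\cM_2\in\Omega^*}\E\, d_{\mathrm{TV}}\big(P^{\cM_1}(\hY_{\bw'}\mid\bX),\,P^{\cM_2}(\hY_{\bw'}\mid\bX)\big),
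\]
where $d_{\mathrm{TV}}$ is the total variation distance.
\end{definition}

Causal interpretability asks for $\Delta(f)=0$. In general, the best answer that can be computed from the observational distribution has worst-case mean error between $\Delta(f)/2$ and $\Delta(f)$.

Call a classifier \emph{admissible} if it reads only $\bW\cup\bN$. Under the intervention, such a classifier is a function of $\bN$.

\begin{definition}[Distance from Admissibility]
With $g$ ranging over the maps from values of $\bN$ to labels, let
\[
\delta(f)=\min_g P\big(\hY_{\bw'}\ne g(\bN)\big),\qquad
\bar\delta(f)=\min_g\sup_{\cM\in\Omega^*}P^{\cM}\big(\hY_{\bw'}\ne g(\bN)\big).
\]
\end{definition}

The two distances coincide when the law of $(\bN,\hY_{\bw'})$ is identifiable, that is, constant over $\Omega^*$. We ask whether small ambiguity forces small distance. Two examples show that some hypotheses are needed.

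\begin{example}[A rigid confounder]\label{ex:iv}
Let $\cG$ be $N\to W\to T$ with $W\leftrightarrow T$. Let $N,U,C_0,C_1$ be independent fair bits, and put $W\leftarrow U\wedge(N\oplus C_0)$ and $T\leftarrow C_W$. All eight values of $(N,W,T)$ have positive probability. For $f=T$ and $w'=0$ we have $\delta(f)=1/2$ and $\Delta(f)=0$, whatever the image.\hfill$\blacksquare$
\end{example}

\begin{example}[An image that shows only the concepts]\label{ex:parity}
Let a fair bit $W$ be the only parent of each of the bits $T_1,\dots,T_n$, with no confounding. Let $P(T_i=1\mid W=0)=1/2$, $P(T_i=1\mid W=1)=1/4$ and $\bX=\bV$. For $f=T_1\oplus\dots\oplus T_n$ and $w'=0$ we have $\delta(f)=1/2$ and $\Delta(f)\le2^{-n}$.\hfill$\blacksquare$
\end{example}

To state the hypotheses, we single out the descendants that matter to the classifier.

\begin{definition}[Depth and Confounding Width]
Let $\bD$ be the set of concepts outside $\bW$ that lie on a directed path from $\bW$ to $\bT$ meeting $\bW$ only at its first vertex. For $V_i\in\bD$, let $\ell(i)$ be the length of a \emph{shortest} directed path from $\bW$ to $V_i$. The \emph{depth} is the largest $\ell(i)$. The \emph{confounding width} is the largest number of elements of $\bD$ in a c-component that has at least two vertices. Empty maxima are $0$.
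\end{definition}

The set $\bT$ and all parents of $\bD$ lie in $\bN\cup\bW\cup\bD$. The criterion of \cite{hpb} says that $\bD$ is empty.

\begin{definition}[Noise Conditions]
Let $\eta\in(0,1/2]$ and $\tau\in(0,1]$.
\begin{enumerate}
\item[(i)] The concepts are \emph{$\eta$-noisy} if $P_i(v_i\mid\pa_i,\bc)\ge\eta$ for all $V_i\in\bW\cup\bD$ and all $v_i,\pa_i,\bc$.
\item[(ii)] The image is \emph{$\tau$-rich} if there is a measurable function $\sigma$ with values in $[-1,1]$ such that $\E[\sigma(\bX)\mid\bV]=0$ and $\E[\,|\sigma(\bX)|\mid\bV]\ge\tau$.
\end{enumerate}
\end{definition}

Condition (i) is imposed on $\cM^*$ only, and not on the other members of $\Omega^*$. Without confounders it is a lower bound on the conditional probability tables. It implies
\begin{equation}\label{eq:pos}
P(\bN=\bn,\bW=\bw',\bD=\bz)\ge P(\bn)\,\eta^{|\bW|+|\bD|}.
\end{equation}
The data therefore reveal $f$ at every input that can arise under the intervention, and holding $f$ fixed in $\Omega^*$ is no restriction.

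Condition (ii) asks for a fraction of one bit of variation in the image beyond the concepts. Every image distribution without atoms is $1$-rich. Indeed, by Lyapunov's theorem \cite{lind} the range of a finite-dimensional atomless vector measure is convex. Some set therefore has probability $1/2$ under all the laws $P(\bX\mid\bv)$, and we let $\sigma=1$ on it and $\sigma=-1$ off it. A discrete image is $\tau$-rich if it determines the concepts and $P(\bx\mid\bv)\le1-\tau$ for all $\bx,\bv$. To see this, identify images with real numbers, let $\sigma=\pm1$ on the two sides of a median of $P(\bX\mid\bv)$, and choose $\sigma$ at the median to make the mean zero.

\section{A Quantitative Approach to Causal Interpretability}\label{sec:main}

\subsection{Stability of the Graphical Criterion}

The criterion involves two numbers:
\[
R_d=\sum_{\ell=1}^d(2\eta)^{-\ell},\qquad
q_k=P\big(\mathrm{Bin}(k,\eta)>k/2\big)+\tfrac12P\big(\mathrm{Bin}(k,\eta)=k/2\big).
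\]
Thus $q_k$ is the Bayes error in guessing a fair bit from $k$ copies, each flipped independently with probability $\eta$. In particular $q_0=1/2$.

\begin{theorem}[Quantitative Graphical Criterion]\label{thm:main}
Let $\cG$, $\bW$ and $\bT$ have depth at most $d\ge1$ and confounding width at most $k\ge0$. Suppose that the concepts are $\eta$-noisy and the image is $\tau$-rich. Then every classifier $f$ on $\bT$ satisfies
\begin{equation}\label{eq:main}
\frac{\tau\,q_k}{10\,R_d}\,\delta(f)\;\le\;\Delta(f)\;\le\;2\,\bar\delta(f).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\cG$ has no bidirected edges, or more generally if the law of $(\bN,\hY_{\bw'})$ is identifiable, then $\bar\delta(f)=\delta(f)$.
\item[(b)] If the image determines $\bN$, then $\frac{\tau q_k}{11R_d}\,\bar\delta(f)\le\Delta(f)\le2\,\bar\delta(f)$, with no identifiability assumption.
\item[(c)] The lower bound in \eqref{eq:main} is witnessed by two models that also agree on the law of $(\bV,\bX,\hY)$ under every intervention that sets concepts to constants.
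\end{enumerate}
\end{theorem}

In words, a nearly interpretable classifier must be nearly admissible. Return to the smile and its thousand features. If they are unconfounded children of the smile, $\eta=1/4$ and the image has no atoms, then $\delta(f)/40\le\Delta(f)\le2\delta(f)$ for every classifier. The case of zero ambiguity already strengthens the original criterion.

\begin{corollary}[Criterion for a Single Classifier]\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, $\Delta(f)=0$ if and only if, for every $\bn$ of positive probability, $f$ is constant on the inputs consistent with $\bN=\bn$ and $\bW=\bw'$.
\end{corollary}

If $\bT\subseteq\bW\cup\bN$, then $\bar\delta(f)=0$, and the upper bound in \eqref{eq:main}, which uses no noise condition, gives $\Delta(f)=0$. Otherwise, take independent uniform concepts, an image without atoms, and a nonconstant function of one element of $\bT\cap\bD$. The corollary gives $\Delta(f)>0$. This recovers \cite[Theorem~1]{hpb}.

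We next show that the dependence on depth and confounding cannot be improved. Let $K^*(d,k,\eta)$ be the smallest $K$ such that $\delta(f)\le K\Delta(f)$ in all instances of Theorem~\ref{thm:main} with $\tau=1$.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\eta\in(0,1/2]$. For all $d\ge1$,
\[
R_d/11\le K^*(d,0,\eta)\le20R_d .
\]
For all $d\ge2$ and $k\ge1$,
\[
\frac{1-2\eta}{4}\,\frac{R_d}{q_k}\le K^*(d,k,\eta)\le10\,\frac{R_d}{q_k}.
\]
Hence, for fixed $\eta$ and uniformly in $d\ge2$ and $k\ge0$,
\[
K^*(d,k,\eta)=\begin{cases}\Theta\big((2\eta)^{-d}\,\sqrt{k+1}\,(4\eta(1-\eta))^{-k/2}\big),&\eta<1/2,\\ \Theta(d),&\eta=1/2.\end{cases}
\]
\end{theorem}

The lower bound of Theorem~\ref{thm:main} is proved in three steps. The first turns any uncertainty about $\hY_{\bw'}$ that remains after seeing $\bV$ into two models that disagree. The second, which is the main step, builds a single SCM in which much uncertainty remains. Each concept in this SCM usually \emph{relays} a difference between the factual and counterfactual worlds, and occasionally \emph{releases} it by responding independently in the two worlds. The third step removes the confounders.

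Several ingredients are borrowed. The two worlds form a bicausal coupling in the sense of \cite{backhoff}, and martingale decompositions are a known tool for bounding maximal correlation \cite{peyre}. The third step uses the tensorization theorem of Witsenhausen \cite{wits} and the simulation of noisy messages from randomized responses, an idea from differential privacy \cite{kov}. The examples behind Theorem~\ref{thm:sharp} use the product bound of \cite{dawid} on the probability that a change travels along a chain.

Those examples are thin graphs. A graph with many paths admits a better constant. For $\bD\ne\emptyset$, keep each vertex of $\cG$ independently with probability $\alpha$, and put
\[
p_{\cG}(\alpha)=\min_{V_i\in\bD}P(\text{a directed path of kept vertices leads from $\bW$ to a parent of $V_i$}).
\]
Here a kept vertex of $\bW$ counts as a path of length zero.

\begin{theorem}[Percolation Criterion]\label{thm:perc}
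Under the hypotheses of Theorem~\ref{thm:main}, if $\bD\ne\emptyset$ then
\[
\Delta(f)\ge\tfrac12\,\tau\,q_k\,p_{\cG}(\eta)\,\delta(f).
\]
Conversely, let $\cG$ be any graph without bidirected edges, let $\bT=\bV$, and suppose $\bD\ne\emptyset$. Then there are $\eta$-noisy binary concepts, a $1$-rich image and a classifier with $\delta(f)>0$ and $\Delta(f)\le4\,p_{\cG}(2\eta)\,\delta(f)$.
\end{theorem}

The exact criterion asks whether a path exists, and this version asks how likely a path is to survive. For instance, let $\bD$ consist of $d$ layers of $m$ concepts, where each concept is a child of the whole preceding layer and $\bW$ is layer $0$. Then $p_{\cG}(\eta)\ge\eta(1-d(1-\eta)^m)$, so the depth has no effect once $m\ge\eta^{-1}\ln(2d)$. On a chain, by contrast, $p_{\cG}(\eta)=\eta^d$, and Theorem~\ref{thm:main} is exponentially stronger. The proof is a form of disagreement percolation \cite{berg}; see \cite{pw} for related bounds on the flow of information in Bayesian networks.

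\subsection{Quantitative Trade-Off between Ambiguity and Accuracy}

For intervention targets $\bW_1,\dots,\bW_m$, the largest feature set allowed by the exact criterion is $\bA=\bigcap_j\bA_j$, where $\bA_j=\bW_j\cup ND(\bW_j)$ \cite[Theorem~2]{hpb}. The trade-off in \cite{hpb} is an inclusion between such sets. We can now bound the gain from reading features outside $\bA$. Write $\bD_j$ for the set $\bD$ of the target $\bW_j$, and $\Delta_{j,\bw}$ for the ambiguity under $\bW_j=\bw$.

\begin{theorem}[Ambiguity--Accuracy Trade-Off]\label{thm:trade}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold for each target, and that every c-component with at least two vertices contains at most $k$ elements of $\bigcup_j\bD_j$. If $m>1$, suppose also that each $\bA_j$ is ancestral, as it is whenever $\bW_j$ is a single concept. Then for every $f$ there is a classifier $g$ on $\bA$ with
\[
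P\big(f(\bT)\ne g(\bA)\big)\le\frac{10R_d}{\tau q_k}\sum_{j=1}^m\sum_{\bw}\Delta_{j,\bw}(f).
\]
In particular, for any true label, the accuracy of $f$ exceeds the best accuracy attainable from $\bA$ by at most this amount.
\end{theorem}

In shallow graphs with little confounding, accuracy gained from descendants thus costs a proportional amount of ambiguity. In other graphs it can be almost free. In the second construction for Theorem~\ref{thm:sharp}, take $\hY$ as the true label. Then $f$ is always correct, every admissible classifier has accuracy $1/2$, and the ambiguities sum to at most $4(2\eta)^{d-1}q_k$.

\section{Conclusion}

We extended the graphical criterion of \cite{hpb} from architectures to individual classifiers and distributions, and from exact to approximate interpretability (Theorem~\ref{thm:main}). The stability of the criterion is governed by depth and confounding, and we found the optimal order in both (Theorem~\ref{thm:sharp}). For an individual graph it is controlled by percolation (Theorem~\ref{thm:perc}). These bounds limit the accuracy that any tolerance for ambiguity can buy (Theorem~\ref{thm:trade}).

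\appendix
\section{Derivations and Proofs}\label{app:proofs}

\subsection{Derivations for the Examples}

\paragraph{Example~\ref{ex:iv}.}
In the true model $T_{W=0}=C_0$ is a fair bit independent of $N$, so $\delta(f)=1/2$. In every model of $\Omega^*$, $T_{W=0}$ is independent of $N$. Hence, for $n=0,1$,
\[
P(T_{W=0}=n)=P(W=0,T=n\mid N=n)+P(W=1,T_{W=0}=n\mid N=n).
\]
The first term on the right is $1/2$ for both values of $n$. (This is the equality case of the instrumental inequality \cite{pearl}.) The second term must therefore vanish. So in every model $T_{W=0}$ equals $T$ when $W=0$ and $1-N$ when $W=1$, and $\Delta(f)=0$.

\paragraph{Example~\ref{ex:parity}.}
The bit $\hY_{W=0}$ is fair and $\bN$ is empty, so $\delta(f)=1/2$. On $W=0$ all models give the same answer. Fix a model of $\Omega^*$ and write $T_i(w)$ for the response of $T_i$ to $W=w$. The pairs $(T_i(0),T_i(1))$ are independent of each other and of $W$. On $W=1$ we thus have $\E[(-1)^{\hY_{W=0}}\mid\bV]=\prod_im_i(T_i)$, where $m_i(t)=\E[(-1)^{T_i(0)}\mid T_i(1)=t]$. Since $\frac34m_i(0)+\frac14m_i(1)=0$, we get $\E|m_i(T_i(1))|=\frac12|m_i(1)|\le\frac12$. On $W=1$, the answer of every model is therefore within mean distance $2^{-n-1}$ of a fair bit, and $\Delta(f)\le2^{-n}$.

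\subsection{Four Lemmas}

Write $\theta=2\eta$ and $Y'=\hY_{\bw'}$, let $\bZ=\bV_{\bw'}$ be the counterfactual concepts, and let $\|\cdot\|$ be the $L^2$ norm. For a label $Y$ and a random variable $S$, put
\[
\Gamma(Y\mid S)=\sum_y\E\Var(\one[Y=y]\mid S)=\E\Big[1-\sum_yP(y\mid S)^2\Big].
\]
Further conditioning can only decrease $\Gamma$. Since $\sum_yP(y\mid S)^2\le\max_yP(y\mid S)$,
\begin{equation}\label{eq:gini}
\Gamma(Y\mid S)\ge\min_gP(Y\ne g(S)).
\end{equation}

The first lemma converts residual uncertainty into ambiguity.

\begin{lemma}\label{lem:image}
Let the image be $\tau$-rich, and let $\cM_0$ be an SCM on the concepts that is compatible with $\cG$ and induces $P(\bV)$. Then $\Delta(f)\ge\frac\tau2\,\Gamma^{\cM_0}(Y'\mid\bV)$. The bound is witnessed by two models as in Theorem~\ref{thm:main}(c).
\end{lemma}

\begin{proof}
Fix a set $\mathcal Y$ of labels. In $\cM_0$ put $r(\bV)=P(Y'\in\mathcal Y\mid\bV)$ and $\zeta=\one[Y'\in\mathcal Y]-r(\bV)$. Then $\zeta$ is a function of $\bU_0$, $|\zeta|\le1$ and $\E[\zeta\mid\bV]=0$.

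Extend $\cM_0$ to two ASCMs $\cM_\pm$, in which $\bU_{\bX}$ consists of $\bU_0$ and a fresh uniform variable. On an input $\bv$ equal to the factual value $\bV(\bU_0)$, the image mechanism samples from
\[
\big(1\pm\zeta\,\sigma(\bx)\big)\,P(d\bx\mid\bv).
\]
This is a probability measure because $\E[\sigma(\bX)\mid\bV]=0$. On any other input it samples from $P(d\bx\mid\bv)$. If $P(\bv)=0$, it uses an arbitrary fixed law in both cases.

Let $\mathbf s$ be an intervention on the concepts, possibly empty. The event $\{\bV_{\mathbf s}=\bV=\bv\}$ is $\{\bV=\bv\}$ if $\bv$ is consistent with $\mathbf s$, and is empty otherwise. So $\zeta$ integrates to zero on it, and in both models $(\bV_{\mathbf s},\bX_{\mathbf s})$ has the law $P^{\cM_0}(\bV_{\mathbf s}=\bv)P(d\bx\mid\bv)$. Thus $\cM_\pm\in\Omega^*$, and the two models agree under all these interventions.

By Bayes' rule, $P^{\cM_\pm}(Y'\in\mathcal Y\mid\bv,\bx)=r(\bv)\pm\sigma(\bx)r(\bv)(1-r(\bv))$. The answers given $\bX$ therefore differ by $2\sigma(\bX)\,\E[r(\bV)(1-r(\bV))\mid\bX]$, and
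\[
\Delta(f)\ge2\,\E\big[|\sigma(\bX)|\,r(\bV)(1-r(\bV))\big]\ge2\tau\,\E\big[r(\bV)(1-r(\bV))\big].
\]
The average of the last expectation over all sets $\mathcal Y$ is $\frac14\Gamma^{\cM_0}(Y'\mid\bV)$. Some $\mathcal Y$ does at least as well.
\end{proof}

The second lemma describes one relay.

\begin{lemma}\label{lem:bits}
Let $p,p'\in[\eta,1-\eta]$, let $S$ be uniform on $[0,1]$, and put $B=\one[S<p]$ and $B'=\one[1-S<p']$. For $\lambda\in[0,1/2]$ let $\psi(\lambda)=\theta\lambda/(1+(1-\theta)\lambda)$. Then for all $\alpha_0,\alpha_1,\beta_0,\beta_1\ge0$,
\[
\E\big[\alpha_{B'}\beta_B\,(1-\lambda\one[B\ne B'])\big]\le(1-\psi(\lambda))\,\|\alpha_{B'}\|\,\|\beta_B\|.
\]
\end{lemma}

\begin{proof}
After complementing both bits if necessary, we may assume $p+p'\le1$. Then $(B,B')$ equals $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $p$, $p'$ and $1-p-p'$. Put $s=1-\lambda$ and $t=1-\psi(\lambda)$, so that $0<s\le t\le1$. Expanding gives
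\[
(2-\theta)t^2-2(1-\theta)t-\theta s^2=\frac{\theta(1-\theta)\lambda^2s\,(2-(1-\theta)s)}{(1+(1-\theta)\lambda)^2}\ge0 .
\]
This says that $1-x+xs^2/t\le t$ at $x=\theta/(2-\theta)=\eta/(1-\eta)$. Since $s^2\le t$, the same inequality holds for all larger $x$. Taking $x=p/(1-p')$ and $x=p'/(1-p)$, we obtain
\begin{equation}\label{eq:schur}
1-p-p'+ps^2/t\le t(1-p'),\qquad 1-p-p'+p's^2/t\le t(1-p).
\end{equation}
The expectation in the lemma is $(1-p-p')\alpha_0\beta_0+ps\,\alpha_0\beta_1+p's\,\alpha_1\beta_0$. We bound its terms using
\[
2\alpha_0\beta_0\le\alpha_0^2+\beta_0^2,\qquad
2s\alpha_0\beta_1\le\tfrac{s^2}{t}\alpha_0^2+t\beta_1^2,\qquad
2s\alpha_1\beta_0\le t\alpha_1^2+\tfrac{s^2}{t}\beta_0^2 .
\]
By \eqref{eq:schur} the sum is at most $\frac t2(\|\alpha_{B'}\|^2+\|\beta_B\|^2)$. Rescaling $\alpha$ and $\beta$ to unit norm gives the claim.
\end{proof}

The third lemma is the main step.

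\begin{lemma}\label{lem:depth}
Let the concepts be $\eta$-noisy and the depth at most $d$. There is an SCM compatible with $\cG$, with the same confounders and kernels as $\cM^*$, in which
\[
\Gamma(Y'\mid\bV,\bC)\ge\frac{1}{5R_d}\,\Gamma(Y'\mid\bN,\bC).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the model.} For $V_i\in\bW$ put $\ell(i)=0$ and $\chi_i(v)=\one[v\ne w_i']$. For $V_i\in\bD$ let $\chi_i$ be any nonconstant map from its domain to $\{0,1\}$. Let $V_{\pi(i)}$ be the predecessor of $V_i$ on a shortest path from $\bW$. Then $V_{\pi(i)}\in\bW\cup\bD$ and $\ell(\pi(i))=\ell(i)-1$. Set
\[
\epsilon_\ell=\frac{\theta^{-\ell}}{2R_d}\quad(1\le\ell\le d),\qquad\text{so that}\quad\sum_{\ell=1}^d\epsilon_\ell=\frac12 .
\]
Keep the mechanisms outside $\bD$. Give each $V_i\in\bD$ new, independent private variables: a mode, a uniform variable $S_i$, and a uniform variable $S_{i,\pa}$ for each parent configuration $\pa$. On the input $(\pa,\bc)$ the concept responds as follows.
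\begin{itemize}
\item \emph{Release mode}, with probability $\epsilon_{\ell(i)}$. Use $S_{i,\pa}$ to sample from $P_i(\cdot\mid\pa,\bc)$.
\item \emph{Relay mode}, otherwise. Let $p=P_i(\chi_i=1\mid\pa,\bc)$, which lies in $[\eta,1-\eta]$. Form the bit $\one[S_i<p]$ if $\chi_{\pi(i)}$ is $0$ at $\pa$, and the bit $\one[1-S_i<p]$ if it is $1$. Use $S_{i,\pa}$ to sample from $P_i(\cdot\mid\pa,\bc)$ conditioned on $\chi_i$ being equal to this bit.
\end{itemize}
In each mode the kernel is $P_i$. The new mechanism reads only confounders that the old one read, so the model is compatible with $\cG$.

For the rest of the proof, condition on $(\bN,\bC)$. As $\bN$ is ancestral, this does not change the law of the private variables of the other concepts. Number those concepts in topological order, and let $\cF_i$ be generated by $(V_j,Z_j)_{j\le i}$. In each world, the later concepts are computed from the earlier concepts of that world and from private variables independent of $\cF_i$. Hence, for any functions $a$ and $b$,
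\begin{equation}\label{eq:bicausal}
\E[a(\bZ)\mid\cF_i]\text{ is a function of }\bZ_{\le i},\qquad
\E[b(\bV)\mid\cF_i]\text{ is a function of }\bV_{\le i}.
\end{equation}
The parents of $\bD$ lie in $\bN\cup\bW\cup\bD$. So if $a$ depends only on $\bZ_{\bD}$, then so does $\E[a\mid\cF_i]$.

\emph{Step 2: moving one edge towards $\bW$.} For $V_j\in\bW\cup\bD$ let $L_j=\one[\chi_j(V_j)\ne\chi_j(Z_j)]$. For $\lambda\in[0,1/2]$, let $\Lambda_j(\lambda)$ be the least constant such that
\[
\E[a(\bZ)\,b(\bV)\,(1-\lambda L_j)]\le\Lambda_j(\lambda)\,\|a\|\,\|b\|\qquad\text{for all }a,b\ge0 .
\]
We claim that
\begin{align}
\Lambda_j(\lambda)^2&\le1-\eta\lambda(2-\lambda)&&\text{if }V_j\in\bW,\label{eq:base}\\
\Lambda_j(\lambda)&\le\Lambda_{\pi(j)}\big((1-\epsilon_{\ell(j)})\psi(\lambda)\big)&&\text{if }V_j\in\bD.\label{eq:rec}
\end{align}
Fix $a,b\ge0$, and put $\bar a_i=\E[a^2\mid\cF_i]^{1/2}$ and $\bar b_i=\E[b^2\mid\cF_i]^{1/2}$.

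Let $V_j\in\bW$. Then $Z_j$ is constant, so $\bar a_j$ is $\cF_{j-1}$-measurable by \eqref{eq:bicausal}. Also $P(L_j=1\mid\cF_{j-1})\ge\eta$. Therefore
\[
\E[a^2(1-\lambda L_j)^2]=\E\big[\bar a_j^2\,(1-\lambda(2-\lambda)L_j)\big]\le(1-\eta\lambda(2-\lambda))\,\|a\|^2,
\]
and Cauchy--Schwarz gives \eqref{eq:base}.

Let $V_j\in\bD$. By Cauchy--Schwarz, $\E[ab\mid\cF_j]\le\bar a_j\bar b_j$. Condition on $\cF_{j-1}$ and on the mode of $V_j$. By \eqref{eq:bicausal}, $\bar a_j$ is then a function of $Z_j$ and $\bar b_j$ is a function of $V_j$. In either mode their second moments are $\bar a_{j-1}^2$ and $\bar b_{j-1}^2$. So the conditional mean of $\bar a_j\bar b_j(1-\lambda L_j)$ is always at most $\bar a_{j-1}\bar b_{j-1}$.

We do better in relay mode when $L_{\pi(j)}=1$. The bits $\chi_j(V_j)$ and $\chi_j(Z_j)$ are then distributed as in Lemma~\ref{lem:bits}. The two parent configurations differ, so given the bits, $V_j$ and $Z_j$ are independent, and the law of each depends only on its own bit. We may therefore replace $\bar a_j$ and $\bar b_j$ by their conditional means given their own bits, which does not increase their second moments. Lemma~\ref{lem:bits} now gives the bound $(1-\psi(\lambda))\bar a_{j-1}\bar b_{j-1}$. Averaging over the mode and over $\cF_{j-1}$,
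\[
\E[ab(1-\lambda L_j)]\le\E\big[\bar a_{j-1}\bar b_{j-1}\big(1-(1-\epsilon_{\ell(j)})\psi(\lambda)L_{\pi(j)}\big)\big].
\]
Here $\bar a_{j-1}$ is a nonnegative function of $\bZ$ with norm $\|a\|$, and $\bar b_{j-1}$ is a nonnegative function of $\bV$ with norm $\|b\|$. This proves \eqref{eq:rec}.

\emph{Step 3: solving the recursion.} Let $u(\lambda)=\lambda/(1+\lambda)$. Then $u(\psi(\lambda))=\theta u(\lambda)$, and $u(\gamma\lambda)\ge\gamma u(\lambda)$ for $\gamma\in[0,1]$. Take $V_i\in\bD$ and put $\ell=\ell(i)$. Apply \eqref{eq:rec} $\ell-1$ times to $\Lambda_{\pi(i)}(\epsilon_\ell)$. We arrive at a vertex of $\bW$ with an argument $\lambda\le1/2$ that satisfies
\[
\lambda\ge u(\lambda)\ge\theta^{\ell-1}u(\epsilon_\ell)\prod_{l<\ell}(1-\epsilon_l)
\ge\theta^{\ell-1}\epsilon_\ell\prod_{l\le\ell}(1-\epsilon_l)\ge\frac{1}{4\theta R_d}.
\]
The last quantity is at most $1/4$, since $\theta R_d\ge1$. As $\lambda(2-\lambda)$ is increasing on $[0,1]$, \eqref{eq:base} yields
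\begin{equation}\label{eq:rho}
\Lambda_{\pi(i)}(\epsilon_{\ell(i)})^2\le1-\frac{\eta}{4\theta R_d}\cdot\frac74\le1-\frac1{5R_d}=:\rho^2 .
\end{equation}

\emph{Step 4: summing over the concepts.} Let $\phi(\bZ_{\bD})$ have mean zero, and let $h=\E[\phi\mid\bV]$. Let $\phi_i=\E[\phi\mid\cF_i]-\E[\phi\mid\cF_{i-1}]$, and define $h_i$ likewise. By the observation after \eqref{eq:bicausal}, $\phi_i=0$ unless $V_i\in\bD$. Put $a_i=\E[\phi_i^2\mid\cF_{i-1}]^{1/2}$ and $b_i=\E[h_i^2\mid\cF_{i-1}]^{1/2}$. These are functions of $\bZ_{\bD}$ and of $\bV$, respectively.

Let $V_i\in\bD$, and condition on $\cF_{i-1}$ and the mode of $V_i$. The increments $\phi_i$ and $h_i$ are then functions of $Z_i$ and of $V_i$, with mean zero and second moments $a_i^2$ and $b_i^2$. In release mode with $L_{\pi(i)}=1$ they are independent. In the remaining cases we use Cauchy--Schwarz. Hence
\[
\E[\phi_ih_i\mid\cF_{i-1}]\le a_ib_i\,(1-\epsilon_{\ell(i)}L_{\pi(i)}).
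\]
By \eqref{eq:rho} and the orthogonality of martingale increments,
\[
\|h\|^2=\E[\phi h]=\sum_{V_i\in\bD}\E[\phi_ih_i]\le\rho\sum_i\|\phi_i\|\,\|h_i\|\le\rho\,\|\phi\|\,\|h\| .
\]
So $\E\Var(\phi\mid\bV)=\|\phi\|^2-\|h\|^2\ge\Var(\phi)/(5R_d)$. Given $\bN$, the label $Y'$ is a function of $\bZ_{\bD}$. Apply the inequality to its centered indicators, sum over the labels, and average over $(\bN,\bC)$.
\end{proof}

The last lemma removes the confounders. Recall that the maximal correlation $\rho(A;B)$ is the supremum of the correlations between square-integrable functions of $A$ and of $B$. It is symmetric, and $1-\rho(A;B)^2$ is the infimum of $\E\Var(\phi(A)\mid B)/\Var\phi(A)$ over nonconstant $\phi$. Witsenhausen's theorem \cite{wits} states that $\rho((A_j)_j;(B_j)_j)=\max_j\rho(A_j;B_j)$ for finitely many mutually independent pairs $(A_j,B_j)$.

\begin{lemma}\label{lem:conf}
Let $\bC=(C_1,\dots,C_m)$ have independent blocks, and let $\bS=(S_1,\dots,S_n)$ be finite-valued. Suppose that the law of $S_i$ given $(\bS_{<i},\bC)$ gives each value a probability in $[\eta,1-\eta]$ and reads at most one block, which depends only on $i$. Suppose that each block is read by at most $k$ indices. Then $\E\Var(\phi(\bS)\mid\bC)\ge q_k\Var\phi(\bS)$ for every $\phi$.
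\end{lemma}

\begin{proof}
Generate the blocks independently as follows. Draw two independent copies $C_j^0,C_j^1$ of $C_j$ and a fair bit $J_j$, and set $C_j=C_j^{J_j}$. Let $\xi_j$ consist of $k$ copies of $J_j$, each flipped independently with probability $\eta$. Put $O_j=(C_j^0,C_j^1,\xi_j)$ and $\mathbf O=(O_j)_j$.

We first show that $\bS$ can be generated from $\mathbf O$ and fresh randomness. An index that reads no block is sampled from its own conditional law. To each index $i$ that reads block $j$, assign a separate coordinate of $\xi_j$. Let $\mu_0$ and $\mu_1$ be the laws of $S_i$, given the values $\bS_{<i}$ already generated, when the block equals $C_j^0$ and $C_j^1$ respectively. For $\eta<1/2$ and $b\in\{0,1\}$ put
\[
\nu_b=\frac{(1-\eta)\mu_b-\eta\,\mu_{1-b}}{1-2\eta}.
\]
For $\eta=1/2$ we have $\mu_0=\mu_1$, and we put $\nu_b=\mu_0$. All entries of $\mu_0$ and $\mu_1$ lie in $[\eta,1-\eta]$, so $\nu_b$ is a probability vector. It satisfies $(1-\eta)\nu_b+\eta\nu_{1-b}=\mu_b$. Sample $S_i$ from $\nu_b$, where $b$ is the assigned coordinate. Given all the triples $(C_j^0,C_j^1,J_j)$, this coordinate is independent of $\bS_{<i}$, so $S_i$ has conditional law $\mu_{J_j}$. Thus $(\bC,\bS)$ has the required law, and $\rho(\bC;\bS)\le\rho(\bC;\mathbf O)$.

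Let $r=P(J_j=1\mid\xi_j)$, so that $\E\min(r,1-r)=q_k$. For any square-integrable $h$,
\[
\E\Var(h(C_j)\mid O_j)=\E[r(1-r)]\;\E\big[(h(C_j^0)-h(C_j^1))^2\big]\ge\frac{q_k}2\cdot2\Var h(C_j).
\]
So $\rho(C_j;O_j)^2\le1-q_k$. By Witsenhausen's theorem $\rho(\bC;\bS)^2\le1-q_k$, and the symmetry of $\rho$ gives the claim.
\end{proof}

We apply this lemma after conditioning on the value of an ancestral set. Group the confounders into one block for each c-component. The likelihood of the value is a product of kernels, and each kernel reads at most one block. The blocks therefore remain independent after the conditioning.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(\bN,\bC)$, the vector $\bZ_{\bD}$ is generated sequentially by the kernels of $\bD$. Lemma~\ref{lem:conf}, applied given $\bN$ with $\bS=\bZ_{\bD}$, and \eqref{eq:gini} give
\begin{equation}\label{eq:deconf}
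\Gamma(Y'\mid\bN,\bC)\ge q_k\,\Gamma(Y'\mid\bN)\ge q_k\,\delta(f).
\end{equation}
The model of Lemma~\ref{lem:depth} induces $P(\bV)$ and has the same law of $(Y',\bN,\bC)$ as $\cM^*$. Applying Lemma~\ref{lem:image} to it, we get
\begin{equation}\label{eq:cond}
\Delta(f)\ge\frac\tau2\,\Gamma(Y'\mid\bV,\bC)\ge\frac{\tau}{10R_d}\,\Gamma(Y'\mid\bN,\bC).
\end{equation}
Together, \eqref{eq:deconf} and \eqref{eq:cond} prove the lower bound and (c).

For the upper bound, fix $g$. The law $P(g(\bN)\mid\bX)$ is the same throughout $\Omega^*$. Its mean distance from $P^{\cM}(Y'\mid\bX)$ is at most $P^{\cM}(Y'\ne g(\bN))$. The triangle inequality gives $\Delta(f)\le2\bar\delta(f)$.

For (a), identifiability gives $\bar\delta=\delta$ by definition. If there are no bidirected edges, then in every model the law of $(\bN,\bZ_{\bD})$ is $P(\bn)$ times the product of the kernels of $\bD$ at $\bW=\bw'$. By \eqref{eq:pos} these kernels are observed conditional probabilities, so this law is identifiable.

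For (b), let $g$ attain $\delta(f)$. Since $g(\bN)$ is a function of $\bX$, every $\cM\in\Omega^*$ satisfies $P^{\cM}(Y'\ne g(\bN))\le\delta(f)+\Delta(f)$. Hence $\bar\delta(f)\le(\frac{10R_d}{\tau q_k}+1)\Delta(f)\le\frac{11R_d}{\tau q_k}\Delta(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $f$ is constant as stated, then $\bar\delta(f)=0$ and so $\Delta(f)=0$. If $\Delta(f)=0$, then $\delta(f)=0$. Given $\bN=\bn$, every value of $\bZ_{\bD}$ has positive probability, so $f$ is constant as stated.
\end{proof}

In the constructions below, $w'=0$ and $\bX$ consists of $\bV$ and an independent uniform variable, so that $\tau=1$. The law $P(\hY\mid\bX)$ is observed. As in the proof of the upper bound, this gives
\begin{equation}\label{eq:change}
\Delta(f)\le2\sup_{\cM\in\Omega^*}P^{\cM}(Y'\ne\hY).
\end{equation}
We also use that two $\mathrm{Bernoulli}(\eta)$ variables differ with probability at most $\theta$ under any coupling.

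\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:main}.

\emph{First construction.} Let $m=\lfloor\min\{d,1/(1-\theta)\}\rfloor$, with $1/0=\infty$. The graph is the chain $W\to A_1\to\dots\to A_d$ together with an isolated concept $J$. All concepts are independent. Those of the chain are $\mathrm{Bernoulli}(\eta)$, and $J$ is uniform on $\{d-m+1,\dots,d\}$. If $m=1$, treat $J$ as the constant $d$. Let $f=A_J\oplus A_{J+1}$, where $A_{d+1}=0$. Given $J$, the label $Y'$ is Bernoulli with parameter $\eta$ or $2\eta(1-\eta)$, so $\delta(f)\ge\eta$.

Fix a model in $\Omega^*$. The $A_j$ that the intervention changes form an initial segment $A_1,\dots,A_L$, and $Y'\ne\hY$ exactly when $L=J$. The response pairs $(A_j(0),A_j(1))$, $W$ and $J$ are mutually independent, and each response is $\mathrm{Bernoulli}(\eta)$. So $P(L\ge j)\le\eta\theta^j$ for $j\ge1$, and \eqref{eq:change} gives
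\[
\Delta(f)\le\frac2m\,\eta\,\theta^{d-m+1}.
\]
Since $\theta\ge1-1/m$, we have $\theta^{m-1}\ge1/e$. Also $\theta^dR_d=\sum_{j=0}^{d-1}\theta^j\le\min\{d,1/(1-\theta)\}\le2m$. Hence $\Delta(f)\le4e\eta/R_d\le11\,\delta(f)/R_d$.

\emph{Second construction.} Let $d\ge2$ and $k\ge1$. The directed edges are $W\to A_1\to\dots\to A_{d-1}$, $A_{d-1}\to T_j$ for $j\le k$, and $W\to H$. Any two of $H,T_1,\dots,T_k$ are joined by a bidirected edge. In the true model, $W$ and the $A_j$ are independent $\mathrm{Bernoulli}(\eta)$ variables. The confounder $C$ is a fair bit, $H=C$, and each $T_j$ is $C$ flipped independently with probability $\eta$. Let $f$ be the majority of $\bT=(T_1,\dots,T_k)$, with ties decided by $T_1$. Since $H\notin\bD$, the concepts are $\eta$-noisy, the depth is $d$ and the width is $k$. The set $\bN$ is empty and $Y'$ is a fair bit, so $\delta(f)=1/2$.

Fix a model in $\Omega^*$. Write $H(0)$ for the response of $H$ to $W=0$, and $\bT(a)$ for the response of $\bT$ to $A_{d-1}=a$. These responses are independent of the exogenous variables of the chain. For $a=0,1$, the pair $(H(0),\bT(a))$ therefore has the observed law of $(H,\bT)$ given the event $\{W=0,A_{d-1}=a\}$, which has positive probability. Thus $f(\bT(a))\ne H(0)$ with probability $q_k$, and $f(\bT(0))\ne f(\bT(1))$ with probability at most $2q_k$. The prediction changes only if this last event occurs, $W\ne w'$, and every $A_j$ responds differently to its two inputs. These events are independent, so
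\[
\Delta(f)\le4\,P(W\ne w')\,\theta^{d-1}q_k .
\]
This bound is valid for either value of $w'$. For $w'=0$ it equals $2\theta^dq_k$. Hence $K^*(d,k,\eta)\ge1/(4\theta^dq_k)\ge(1-\theta)R_d/(4q_k)$.

\emph{Asymptotics.} For fixed $\eta<1/2$ we have $R_d=\Theta(\theta^{-d})$. The binomial terms in $q_k$ decrease geometrically, so Stirling's formula gives $q_k=\Theta((k+1)^{-1/2}(4\eta(1-\eta))^{k/2})$. For $\eta=1/2$ we have $R_d=d$ and $q_k=1/2$, and the first construction serves for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perc}]
Use the model of Lemma~\ref{lem:depth}, but with every concept of $\bD$ always in release mode. Condition on $(\bN,\bC)$. Let $I_i$ indicate that the parent configuration of $V_i$ differs between the two worlds. Take $\phi,h,\phi_i,h_i,a_i$ as in Step~4 of that lemma. When $I_i=1$, the increments $\phi_i$ and $h_i$ are independent given $\cF_{i-1}$. Hence
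\begin{equation}\label{eq:perc}
\E\Var(\phi\mid\bV)=\sum_i\|\phi_i-h_i\|^2\ge\sum_{V_i\in\bD}\E[I_i\,a_i^2].
\end{equation}
The joint probability of $(\bZ_{\bD},\bV)$ is the probability of $\bZ_{\bD}$ times one factor for each $V_i$. The factor is $\one[v_i=z_i]$ if $V_i\in\bD$ and $I_i=0$, and is the kernel $P_i$ at the factual parents otherwise. Given $\bZ_{\bD}$, the factual world is thus generated sequentially by these factors. In this process, each vertex of $\bW$, and each vertex of $\bD$ with $I_i=1$, differs from its counterfactual value with conditional probability at least $\eta$.

Drive the process by independent uniform variables, arranged so that such a vertex differs whenever its uniform variable is below $\eta$. Call a vertex kept if its uniform variable is below $\eta$. On a directed path from $\bW$ to a parent of $V_i\in\bD$, the vertices after the last visit to $\bW$ lie in $\bD$. If the path is kept, they all differ, by induction along the path. So $P(I_i=1\mid\bZ_{\bD})\ge p_{\cG}(\eta)$. Since $a_i$ is a function of $\bZ_{\bD}$, the right side of \eqref{eq:perc} is at least $p_{\cG}(\eta)\Var\phi$. It follows that $\Gamma(Y'\mid\bV,\bC)\ge p_{\cG}(\eta)\Gamma(Y'\mid\bN,\bC)$. Lemma~\ref{lem:image} and \eqref{eq:deconf} give the first claim.

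For the converse, take independent $\mathrm{Bernoulli}(\eta)$ concepts and $\bw'=\mathbf 0$. Let $f=V_i$, where $V_i$ attains the minimum in $p_{\cG}(\theta)$. Then $\delta(f)=\eta$. In any model of $\Omega^*$, reveal the two worlds in topological order. A concept can differ only if it lies in $\bW$ or has a differing parent, and then it differs with conditional probability at most $\theta$. The same sequential coupling shows that a parent of $V_i$ differs with probability at most $p_{\cG}(\theta)$. By \eqref{eq:change}, $\Delta(f)\le2\theta\,p_{\cG}(\theta)=4\,p_{\cG}(2\eta)\,\delta(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Write $\bN_j=ND(\bW_j)$. By consistency, $\hY=\hY_{\bW_j=\bw}$ on the event $\bW_j=\bw$.

If $m=1$, let $g(\bw,\cdot)$ attain $\delta(f)$ for the intervention $\bW_1=\bw$. Then $P(\hY\ne g(\bW_1,\bN_1))$ is at most the sum of these distances over $\bw$, and Theorem~\ref{thm:main} applies.

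Now suppose that every $\bA_j$ is ancestral. Let $F$ be the indicator vector of $\hY$, and let $\Pi_j$ be conditional expectation given $(\bA_j,\bC)$. One predictor of $F$ from $(\bA_j,\bC)$ outputs the law of $\hY_{\bW_j=\bw}$ given $(\bN_j,\bC)$ whenever $\bW_j=\bw$. Comparing $\Pi_jF$ with this predictor and using \eqref{eq:cond},
\begin{equation}\label{eq:proj}
\|F-\Pi_jF\|^2\le\sum_{\bw}\Gamma(\hY_{\bW_j=\bw}\mid\bN_j,\bC)\le\frac{10R_d}{\tau}\sum_{\bw}\Delta_{j,\bw}(f).
\end{equation}
Two ancestral sets are independent given their intersection and $\bC$, because their remaining concepts are computed from disjoint sets of private variables. Intersections of ancestral sets are ancestral. So the $\Pi_j$ commute, and their product is conditional expectation given $(\bA,\bC)$. Commuting orthogonal projections satisfy $I-\prod_j\Pi_j\preceq\sum_j(I-\Pi_j)$. Hence
\[
\Gamma(\hY\mid\bA,\bC)\le\sum_j\|F-\Pi_jF\|^2 .
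\]
Let $An(\bT)$ consist of $\bT$ and its ancestors. As $\bA_j$ is ancestral, $\bD_j=An(\bT)\setminus\bA_j$, and so $\bigcup_j\bD_j=An(\bT)\setminus\bA$. Given $(\bA,\bC)$, these concepts are generated sequentially by their kernels, and together with $\bA$ they determine $\hY$. Lemma~\ref{lem:conf}, applied given $\bA$, yields $q_k\Gamma(\hY\mid\bA)\le\Gamma(\hY\mid\bA,\bC)$. The theorem follows from \eqref{eq:gini} and \eqref{eq:proj}.
\end{proof}

\section{Further Discussion and Limitations}

\paragraph{Large domains.}
The noise condition forces $\eta\le1/n$ for a concept with $n$ values. Lemma~\ref{lem:depth} uses only that each bit $\chi_i$ has conditional probabilities in $[\eta,1-\eta]$. When $k=0$, Lemma~\ref{lem:conf} is not needed, and \eqref{eq:main} holds under this weaker condition.

\paragraph{Remaining gaps.}
Without confounding, Theorem~\ref{thm:sharp} determines the best constant up to an absolute factor for all $d$ and $\eta$. With confounding it does so for $d\ge2$, up to a factor that depends only on $\eta$. We have not settled the confounded case $d=1$, or the regime in which $\eta\to1/2$ while $k\to\infty$. The numerical constants are not optimized.

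\paragraph{Scope.}
Like the criterion of \cite{hpb}, the results concern population distributions and allow the image to be confounded with the concepts. Assumptions that shrink $\Omega^*$, such as monotone mechanisms or an unconfounded image, can reduce the ambiguity. The exact criterion needs only the set of descendants of $\bW$, whereas the quantitative one also needs bounds on depth and confounding width. Theorem~\ref{thm:sharp} shows that both bounds are necessary.

\end{document}
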